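\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Rd}{{\mathbb R^d}}
\newcommand{\Act}{\mathbb U}
\newcommand{\Uadm}{\mathfrak U}
\newcommand{\Usm}{\mathfrak U_{\mathsf{sm}}}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathrm d}
\newcommand{\sB}{\mathscr B}
\newcommand{\sE}{\mathscr E}
\newcommand{\sL}{\mathscr L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\bb}{\mathsf b}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

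\begin{document}
\title[Smooth policies in ergodic control]{Smooth Policies in Ergodic Control of Nondegenerate Diffusions: Approximation without Stability and the Critical Growth of Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how regular a stationary policy can be if it is to perform well over an unlimited horizon. The setting is a locally nondegenerate diffusion in $\Rd$ with controlled drift, a compact convex action set and a bounded running cost. We show that every randomized stationary policy can be replaced by a smooth deterministic one whose cost over the horizon $T$ differs by at most $\epsilon(1+T)$, for all $T$ and all initial states. No recurrence, Lyapunov or near-monotonicity condition is needed. For bounded Lipschitz data and uniformly elliptic noise, the gradient of the smooth policy can be taken $O(|x|^\beta)$ for any $\beta>2d$. The exponent is sharp: for each $\beta<2d$ there is a near-monotone problem in which every stationary policy with this gradient growth has the largest possible ergodic cost, while the optimal cost is as small as we please. In particular, globally Lipschitz policies need not be near optimal under near-monotonicity. For control-affine drifts and convex costs the critical exponent is $d$. The positive results rest on a perturbation bound whose constants involve only local bounds on the coefficients. For bounded drifts and uniformly elliptic, bounded Lipschitz noise, it shows that the invariant probability measure is a Lipschitz function of the drift, from $L^1(\D x)$ to total variation, however slowly the process mixes.
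\end{abstract}

\keywords{controlled diffusions, ergodic cost, near optimality, smooth policy, Lipschitz policy, perturbation of invariant measures}
\subjclass[2020]{Primary: 93E20, 60J60; Secondary: 35Q84}
\maketitle

\section{Introduction and the Role of Regularity over Long Horizons}

Learning algorithms, time discretizations and robustness arguments for controlled diffusions commonly require the feedback to be Lipschitz or smooth. Pradhan and Y\"uksel \cite{PY} asked whether anything is lost by this requirement. They showed that smooth, globally Lipschitz policies are dense among deterministic policies in the Borkar topology \cite{Bor89}, and combined this with continuity of the cost in that topology.

The Borkar topology is local in space. This suits the finite horizon, discounted and exit time criteria, which are insensitive to the policy far from the initial state. The ergodic cost, however, can be decided at infinity. For this criterion, \cite{PY} assumes either a Lyapunov condition common to all policies or near-monotonicity of the running cost. The second assumption turns out to be insufficient. Consider actions in $[-1,1]$ and
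\begin{equation}\label{Eex}
\D X_t=\Bigl[\tanh(X_t)\bigl(|\sin X_t|-U_t\sin X_t\bigr)-\frac{4X_t}{1+X_t^2}\Bigr]\D t+\sqrt2\,\D W_t,\qquad c(x)=\frac{x^2}{1+x^2}.
\end{equation}
The policy $\sign(\sin x)$ has invariant density proportional to $(1+x^2)^{-2}$ and ergodic cost $1/4$, so $c$ is near-monotone. Now let $\pi$ be globally Lipschitz. Next to each zero of $\sin x$ there is an interval of fixed length on which $|\sin x|-\pi(x)\sin x\ge\frac12|\sin x|$. The primitive of the closed-loop drift thus grows linearly at both ends of the line. Hence the process is transient and its ergodic cost is $1$.

So, in the near-monotone case, the continuity asserted in \cite[Theorem~4.1(iii)]{PY} fails, and \cite[Theorem~4.2(iii)]{PY} fails for globally Lipschitz policies. Two questions arise. Which hypothesis makes smooth policies adequate for the ergodic cost? And how fast must their local Lipschitz constants be allowed to grow? The earlier work closest to these questions falls into three groups.

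\begin{itemize}
\item \textbf{Near optimality of regular policies.} The method of \cite{PY} builds on \cite{PY24}, where near optimality of quantized policies for near-monotone costs carries an additional tightness hypothesis. The method is extended to regime-switching diffusions in \cite{PR}. In \cite{PY25}, Lipschitz policies are used to discretize the ergodic problem under a Lyapunov condition. On a finite horizon, near-optimal Lipschitz feedbacks are obtained in \cite{BCSW} for time-discretized degenerate problems, and in \cite{BBP}, with a quantitative Lipschitz bound, for risk-averse problems.

\item \textbf{Perturbation of diffusions over long horizons.} Robustness of the optimal ergodic cost is studied in \cite{PYrob} under near-monotonicity or Lyapunov hypotheses. Distances between invariant measures are estimated in \cite{BRS} with the help of Lyapunov functions. Ancona \cite{Anc} compares Green functions of elliptic operators that are close at infinity, under a coercivity hypothesis. Each of these results uses global information about the dynamics or the cost.

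\item \textbf{Entrywise perturbation of Markov chains.} For finite chains, the tree formula \cite[Chapter~6]{FW} shows that small relative changes of the transition probabilities cause small relative changes of the invariant law, whatever the mixing time. This is due to O'Cinneide \cite{OC}. Solan \cite{Sol} proves related bounds for stochastic games that are uniform in the discount factor. Our perturbation theorem is a counterpart of these results for diffusions in $\Rd$. Its proof uses Khasminskii's cycles \cite[Chapter~4]{Kh} and the idea behind Kac's return time formula.
\end{itemize}

\subsection*{Contributions and main results}
The diffusion matrix is uncontrolled and locally nondegenerate, the action set is compact and convex, and the running cost is bounded, all as in \cite{PY}.
\begin{itemize}
\item We bound the change of the time-averaged cost, uniformly over horizons $T\ge1$, by a sum of local weak distances between two policies (Theorem~\ref{Tcont}). Neither policy has to be recurrent. For bounded drifts and uniformly elliptic, bounded Lipschitz noise, the same argument gives
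\[
\sup_A|\mu(A)-\mu'(A)|\le C\int_\Rd|\bb-\bb'|\,\D x
\]
for the invariant probability measures of two drifts $\bb,\bb'$. The constant does not depend on any rate of recurrence (Theorem~\ref{Tinv}).
\item Under local regularity and a growth condition alone, smooth deterministic stationary policies attain the same infimum of the ergodic cost as all stationary policies. They are therefore near optimal among all admissible controls whenever stationary policies are, as in the near-monotone case (Theorems~\ref{Tapprox} and~\ref{Topt}).
\item For bounded Lipschitz data and uniformly elliptic noise, gradient growth $|x|^\beta$ always suffices if $\beta>2d$, and can fail completely if $\beta<2d$. For control-affine drifts and convex costs the threshold is $d$ (Theorems~\ref{Tapprox} and~\ref{Tsharp}). We do not decide the endpoint cases.
\end{itemize}

The dimension enters for the following reason. An error made in one unit cell changes the average cost by at most a constant times that error, and a ball of radius $R$ contains about $R^d$ cells. This count is nearly attained, because a bounded drift can confine the process to a channel that winds through most of the ball.

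Section~\ref{Sprob} describes the problem. Section~\ref{Sdense} constructs the smooth policies, and Section~\ref{Scont} proves the perturbation theorem. Section~\ref{Sopt} combines the two. Section~\ref{Ssharp} shows that the exponents are sharp.

\subsection*{Notation}
\begin{itemize}
\item $\sB_r(z)$ is the open ball of radius $r$ about $z$, $\sB_r=\sB_r(0)$, and $\tau_r$ is the exit time from $\sB_r$.
\item $\jp{x}=(1+|x|^2)^{1/2}$, for scalars as well as vectors.
\item $W^{k,p}$ denotes the usual Sobolev space. We fix $p=d+2$.
\item $\mathcal Z=d^{-1}\mathbb Z^d$. We fix $0\le\chi\in C_c^\infty(\sB_1)$ whose translates $\chi_z=\chi(\cdot-z)$, $z\in\mathcal Z$, sum to one. Sums over $z$ run over $\mathcal Z$.
\item Constants may change from line to line.
\end{itemize}

\section{Description of the problem}\label{Sprob}

Let $\Act$ be a compact convex subset of a Euclidean space. The state obeys
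\[
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t,\qquad X_0=x\in\Rd,
\]
where $W$ is a $d$-dimensional Wiener process. The running cost is $c\colon\Rd\times\Act\to[0,1]$, and $a=\frac12\sigma\sigma^{\mathsf T}$. We extend $b$ and $c$ to probability measures on $\Act$ by integration.

Let $\Uadm$ be the set of non-anticipative $\mathscr P(\Act)$-valued controls. Let $\Usm$ be the set of stationary policies $U_t=v(X_t)$, with $v\colon\Rd\to\mathscr P(\Act)$ Borel. For such $v$ put $b_v(x)=b(x,v(x))$ and $c_v(x)=c(x,v(x))$. A \emph{smooth policy} is a map $\pi\in C^\infty(\Rd;\Act)$, viewed as a deterministic element of $\Usm$.

Our standing assumptions are those of \cite{PY}.
\begin{itemize}
\item[(A1)] \emph{Local regularity.} The functions $b$ and $c$ are continuous, and $b,c,\sigma$ are locally Lipschitz in $x$, uniformly in the action.
\item[(A2)] \emph{Growth.} $\sup_{\zeta\in\Act}(b(x,\zeta)\cdot x)^++\|\sigma(x)\|^2\le C_0\jp{x}^2$ for all $x$.
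\item[(A3)] \emph{Local nondegeneracy.} The matrix $a$ is uniformly positive definite on every ball.
\end{itemize}
For the statements on growth rates we add one or both of the following.
\begin{itemize}
\item[(U)] \emph{Uniform bounds.} The functions $b,c,\sigma$ are bounded and globally Lipschitz in $x$, uniformly in the action, and $a$ is uniformly positive definite on $\Rd$.
\item[(C)] \emph{Convex structure.} For every $x$, $b(x,\cdot)$ is affine and $c(x,\cdot)$ is convex.
\end{itemize}
Under (A1)--(A3), each $v\in\Usm$ gives a unique nonexplosive strong solution, which is a strong Feller process \cite[Theorem~2.2.12]{ABG}.

We write $C_z$ for a \emph{local constant}. It depends only on $d$, on $\Act$, and on the bounds, the Lipschitz constants in $x$ and the ellipticity constant of the data on $\sB_5(z)$. Under (U), it can be chosen independent of $z$.

\subsection{Local Weak Distances between Policies}
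For a bounded Borel function $F$ with compact support, let
\[
[F]=\sup\Bigl\{\int F\varphi\,\D x:\ \varphi\in C_c^\infty(\Rd),\ \|\varphi\|_{L^1}+\|\nabla\varphi\|_{L^1}\le1\Bigr\}.
\]
For vector-valued $F$ we sum over the components. By the Hahn--Banach theorem, a scalar $F$ can be written as
\begin{equation}\label{Erep}
F=h_0+\dv h,\qquad \|h_0\|_\infty\le[F],\quad\|h\|_\infty\le[F].
\end{equation}
For $v,v'\in\Usm$ define
\[
\delta_z(v,v')=[\chi_z(b_v-b_{v'})]+[\chi_z(c_v-c_{v'})].
\]
By Rellich's theorem, convergence in the Borkar topology implies that $\delta_z\to0$ for each fixed $z$. Over long horizons we shall need a sum over $z$ to be small.

\subsection{Cost Criteria}
The finite horizon, discounted and ergodic costs of $U\in\Uadm$ are
\begin{gather*}
\cJ_T(x,U)=\Exp_x^U\int_0^Tc(X_t,U_t)\,\D t,\qquad
\cJ^\alpha(x,U)=\Exp_x^U\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,\D t,\\
\sE_x(U)=\limsup_{T\to\infty}T^{-1}\cJ_T(x,U).
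\end{gather*}
Put $V_\alpha(x)=\inf_{U\in\Uadm}\cJ^\alpha(x,U)$ and $\sE^*=\inf_x\inf_{U\in\Uadm}\sE_x(U)$. The two classical hypotheses of ergodic control are the following.
\begin{itemize}
\item[(A4)] \emph{Near-monotonicity.} $\liminf_{|x|\to\infty}\min_\zeta c(x,\zeta)>\sE^*$.
\item[(A5)] \emph{Uniform stability.} There are positive inf-compact functions $\cV\in C^2(\Rd)$ and $h\in C(\Rd\times\Act)$, with $h$ locally Lipschitz in $x$ uniformly in the action, such that $\Tr(a\nabla^2\cV)+b\cdot\nabla\cV\le\widehat C_0-h$ for a constant $\widehat C_0$.
\end{itemize}
In the positive results they serve only to guarantee that an optimal stationary policy exists.

\subsection{Problems Studied}
\begin{itemize}
\item \textbf{Approximation over all horizons.} Given $v\in\Usm$, is there one smooth policy whose average cost is close to that of $v$ for all long horizons and all initial states?
\item \textbf{Growth of the Lipschitz constant.} Under (U), for which $\beta$ can we impose $|\nabla\pi|=O(\jp{x}^\beta)$ without increasing the infimum of the ergodic cost over $\Usm$?
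\end{itemize}

\section{Denseness of Smooth Policies}\label{Sdense}

We first approximate a policy with a prescribed accuracy in each cell. Part (i) is a spatial version of the classical chattering construction.

\begin{theorem}\label{Tdense}
Assume \textup{(A1)}. Let $v\in\Usm$, and let $\epsilon_z\in(0,1]$ for $z\in\mathcal Z$. Put $\epsilon(x)=\min\{\epsilon_z:|z-x|\le2\}$.
\begin{itemize}
\item[(i)] There is a smooth policy $\pi$ such that $\delta_z(v,\pi)\le C_z\epsilon_z$ for all $z$, and $|\nabla\pi(x)|\le C\epsilon(x)^{-2}$.
\item[(ii)] Under \textup{(U)} and \textup{(C)}, there are $\tilde v\in\Usm$ and a smooth policy $\pi$ such that
\[
b_\pi=b_{\tilde v},\qquad c_\pi\le c_{\tilde v},\qquad\sum_z\delta_z(v,\tilde v)\le C\sum_z\epsilon_z,\qquad|\nabla\pi(x)|\le C\epsilon(x)^{-1}.
\]
\end{itemize}
The constants do not depend on $v$ or on the numbers $\epsilon_z$.
\end{theorem}

\begin{proof}
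(i) Let $Q$ be a cube of the lattice $\mathcal Z$. Its diameter is at most one. Divide it into the fewest congruent cubes whose side $h$ does not exceed $\min\{\epsilon_z:\sB_1(z)\cap Q\ne\emptyset\}$. Then $h\ge C^{-1}\epsilon(x)$ for $x\in Q$.

Let $K$ be one of the small cubes, with center $x_K$, and write $\Phi=(b,c)$. Carath\'eodory's theorem in $\RR^{d+1}$ gives actions $\zeta_i$ and convex weights $\lambda_i$, $1\le i\le d+2$, with
\[
\frac1{|K|}\int_K\Phi(x_K,v(x))\,\D x=\sum_i\lambda_i\Phi(x_K,\zeta_i).
\]
Cut $K$ into parallel slabs $R_i$ of volume $\lambda_i|K|$. Choose smooth $\eta_i$ with values in $[0,1]$ and compact support in the interior of $R_i$. We require that $|\nabla\eta_i|\le Ch^{-2}$, and that $\eta_i=1$ at the points of $R_i$ at distance at least $h^2$ from $\partial R_i$. Fix $\zeta_0\in\Act$, the same for all cubes, and set
\[
\pi=\zeta_0+\sum_i\eta_i\,(\zeta_i-\zeta_0)\quad\text{on }K.
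\]
This is a smooth $\Act$-valued map on $\Rd$ with the stated gradient bound.

Suppose that $K$ meets $\sB_1(z)$, and let $F$ be a component of $\Phi(\cdot,\pi(\cdot))-\Phi(\cdot,v(\cdot))$. The part of $R_i$ where $\pi\ne\zeta_i$ has volume at most $Ch|K|$. Replacing $x$ by $x_K$ in the first argument of $\Phi$ costs at most $C_zh$. Hence $|\int_KF|\le C_zh|K|$, and also $|F|\le C_z$ on $K$. For a test function $\varphi$, Poincar\'e's inequality on $K$ now gives
\[
\Bigl|\int_KF\chi_z\varphi\,\D x\Bigr|\le C_zh\int_K\bigl(|\chi_z\varphi|+|\nabla(\chi_z\varphi)|\bigr)\D x.
\]
Since $h\le\epsilon_z$, summing over $K$ proves (i).

(ii) Let $\varrho_\epsilon$ be a standard mollifier supported in $\sB_\epsilon$. Set
\[
\tilde v(x)=\sum_z\chi_z(x)\int v(x-y)\varrho_{\epsilon_z}(y)\,\D y,
\]
and let $\pi(x)$ be the barycenter of $\tilde v(x)$. Then $\pi$ is smooth and $|\nabla\pi(x)|\le C\epsilon(x)^{-1}$. By (C), $b_\pi=b_{\tilde v}$ and $c_\pi\le c_{\tilde v}$. With $\Phi_v=(b_v,c_v)$, we have
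\[
\Phi_{\tilde v}-\Phi_v=\sum_z\chi_z\bigl(\Phi_v*\varrho_{\epsilon_z}-\Phi_v+O(\epsilon_z)\bigr).
\]
Since $\|\varphi(\cdot+y)-\varphi\|_{L^1}\le|y|\,\|\nabla\varphi\|_{L^1}$, it follows that $\delta_{z'}(v,\tilde v)\le C\sum_{|z-z'|\le2}\epsilon_z$. Sum over $z'$.
\end{proof}

\section{Continuity of the Cost without Stability}\label{Scont}

In this section only $\sigma$ is fixed, and it satisfies (A1)--(A3). Given a locally bounded function $\bar b$, let $\mathfrak B$ be the set of Borel vector fields $\bb$ with $|\bb|\le\bar b$ and $\bb(x)\cdot x\le C_0\jp{x}^2$. Local constants may depend on $\sup_{\sB_5(z)}\bar b$. If $\bar b(x)=\max_\zeta|b(x,\zeta)|$, then $\mathfrak B$ contains every $b_v$.

Each $\bb\in\mathfrak B$ defines a nonexplosive diffusion with generator $\sL=\Tr(a\nabla^2)+\bb\cdot\nabla$. For this diffusion and a Borel function $f\colon\Rd\to[0,1]$, put
\[
J_T(x;\bb,f)=\Exp_x\int_0^Tf(X_t)\,\D t.
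\]

We use the following standard facts. Since $a$ is locally Lipschitz, $\sL$ can be written in divergence form with a locally bounded drift. The constants depend only on the sets involved and on the bounds for the coefficients there.
\begin{itemize}
\item[(F1)] Let $G\in W^{2,p}_{\rm loc}(\mathcal O)$ be nonnegative with $|\sL G|\le1$, and let $K\subset\mathcal O$ be compact and connected. Then $\max_KG\le C(1+\min_KG)$. Also $\|\nabla G\|_{L^\infty(K)}+\|\nabla^2G\|_{L^p(K)}\le C(1+\sup_{\mathcal O}G)$. See \cite[Theorems~8.17, 8.18 and~9.11]{GT}.

\item[(F2)] We have $\Prob_y(\tau_4>t)\le Ce^{-t/C}$ on $\sB_4$, and $\Exp_y[\tau_4\wedge1]\ge C^{-1}$ on $\overline\sB_2$. The Green function of $\sB_4$ is at most $C|y-y'|^{1-d}$. The last bound follows by integrating the Gaussian upper bound of \cite{Ar} for $t\le1$ and using the exponential tail for $t>1$.

\item[(F3)] Let $F$ be bounded and Borel, with $F(t,\cdot)=h_0(t)+\dv h(t)$ in $\sB_4$ and $\|h_0(t)\|_{L^p(\sB_4)}+\|h(t)\|_\infty\le\Lambda$ for all $t$. Then
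\[
\Bigl|\Exp_y\int_0^{t\wedge\tau_4}F(t-s,X_s)\,\D s\Bigr|\le C\Lambda\qquad(y\in\sB_4,\ t\ge0).
\]
For $t\le1$ this is the maximum estimate for $\partial_t\psi-\sL\psi=h_0+\dv h$ with zero initial and lateral data \cite[Theorem~1]{AS}. For larger $t$, split the integral into unit intervals and use the Markov property and (F2).

\item[(F4)] Let $Q_t$ be the semigroup of the diffusion killed on leaving an open set $\mathcal O$, possibly $\Rd$. Then $G=\int_0^TQ_tf\,\D t$ lies in $W^{2,p}_{\rm loc}(\mathcal O)$, and $\sL G=Q_Tf-f$. Indeed, $G$ is the $1$-resolvent of the bounded function $G+f-Q_Tf$.

\item[(F5)] If the diffusion has an invariant probability measure $\mu$, then $T^{-1}J_T(x;\bb,f)\to\int f\,\D\mu$ for all $x$ and $f$. Otherwise $T^{-1}J_T(x;\bb,\mathbf 1_K)\to0$ for all $x$ and all compact $K$. See \cite[Chapter~2]{ABG} and \cite[Chapter~4]{Kh}.
\end{itemize}

\begin{theorem}\label{Tcont}
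Let $\bb,\bb'\in\mathfrak B$, and let $f,f'\colon\Rd\to[0,1]$ be Borel. For all $x\in\Rd$ and $T\ge0$,
\begin{align}
|J_T(x;\bb,f)-J_T(x;\bb',f')|&\le(1+T)\sum_zC_z\bigl([\chi_z(\bb-\bb')]+[\chi_z(f-f')]\bigr),\label{Eweak}\\
|J_T(x;\bb,f)-J_T(x;\bb',f)|&\le(1+T)\sum_zC_z\int\chi_z(y)\bigl(1+|x-y|^{1-d}\bigr)|\bb-\bb'|(y)\,\D y.\label{EL1}
\end{align}
In particular, under \textup{(A1)--(A3)}, for all $v,v'\in\Usm$,
\begin{equation}\label{Epol}
|\cJ_T(x,v)-\cJ_T(x,v')|\le(1+T)\sum_zC_z\,\delta_z(v,v').
\end{equation}
\end{theorem}

The proof compares two effects of the time $m$ that the process needs to return to a cell. Each visit to the cell magnifies a perturbation by at most $Cm$. The expected number of visits is at most $C(1+T)/m$. We have no control over $m$, but it cancels.

\begin{proof}
\emph{Step 1: reduction to one cell.} Enumerate $\mathcal Z$ as $z_1,z_2,\dots$, and set
\[
\bb_n=\bb+\sum_{j\le n}\chi_{z_j}(\bb'-\bb),\qquad f_n=f+\sum_{j\le n}\chi_{z_j}(f'-f).
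\]
These are pointwise convex combinations, so $\bb_n\in\mathfrak B$ and $0\le f_n\le1$. On any given ball, $(\bb_n,f_n)=(\bb',f')$ for large $n$. By nonexplosion, $J_T(x;\bb_n,f_n)\to J_T(x;\bb',f')$.

By telescoping, it is enough to treat two pairs that agree outside one ball $\sB_1(z)$. We call them $(\bb,f)$ and $(\bb',f')$ again, translate $z$ to the origin, and write $C$ for $C_z$. Let $u_t=J_t(\cdot\,;\bb,f)$ and $u'_t=J_t(\cdot\,;\bb',f')$, and put $S=1+T$. We must show that
\begin{align}
|u_T(x)-u'_T(x)|&\le CS\delta,\qquad\text{where }\delta=[\bb-\bb']+[f-f'],\label{Eone}\\
|u_T(x)-u'_T(x)|&\le CS\int\bigl(1+|x-y|^{1-d}\bigr)|\bb-\bb'|(y)\,\D y\qquad\text{if }f=f'.\label{Etwo}
\end{align}
Let $\hat\tau=\inf\{t\ge0:X_t\in\overline\sB_2\}$, and define
\[
g(y)=\Exp_y[\hat\tau\wedge S],\qquad m=1+\sup_{\overline\sB_4}g\le2S.
\]
The function $g$ is the same for both drifts. Below, $\Exp'$ refers to the drift $\bb'$.

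\emph{Step 2: the number of visits.} Let $\vartheta_1=\hat\tau$. Given $\vartheta_k$, let $\vartheta_{k+1}\le\infty$ be the first entrance into $\overline\sB_2$ after the next exit from $\sB_4$. We claim that
\begin{equation}\label{Ecycle}
\Exp'_y[\vartheta_2\wedge S]\ge C^{-1}m\qquad(y\in\overline\sB_2).
\end{equation}
The strong Markov property and (F2) give $m\le C+\max_{\partial\sB_4}g$. By (F4), $|\sL g|\le1$ outside $\overline\sB_2$. By (F1), on each connected component of $\partial\sB_4$ we therefore have $\max g\le C(1+\min g)$. There is one component if $d\ge2$. If $d=1$ there are two, and from $\overline\sB_2$ the process exits through each with probability at least $C^{-1}$. In both cases
\[
m\le C\bigl(1+\Exp'_yg(X_{\tau_4})\bigr).
\]
The left side of \eqref{Ecycle} is at least $\Exp'_yg(X_{\tau_4})$. It is also at least $\Exp'_y[\tau_4\wedge1]\ge C^{-1}$. This proves \eqref{Ecycle}.

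Let $\mathcal N=\#\{k:\vartheta_k\le T\}$. Along every path,
\[
\sum_{k\le\mathcal N}(\vartheta_{k+1}-\vartheta_k)\wedge S\le T+S\le2S.
\]
Take expectations, condition the $k$th term at time $\vartheta_k$, and use \eqref{Ecycle}. This yields
\begin{equation}\label{Evisits}
\Exp'_x\mathcal N\le CS/m.
\end{equation}

\emph{Step 3: the gradient of the cost in the cell.} Fix $t\le T$ and let $\underline u=\min_{\overline\sB_2}u_t$. Since $0\le f\le1$, we have $\underline u\le t$ and $u_{t-s}\ge u_t-s$ for $s\le t$. For $y\in\sB_4$, the strong Markov property gives
\[
u_t(y)\ge\Exp_y\bigl[(\underline u-\hat\tau)\mathbf 1_{\{\hat\tau\le t\}}\bigr]\ge\underline u-\Exp_y[\hat\tau\wedge t]\ge\underline u-m.
\]
Thus $G=u_t-\underline u+m$ is nonnegative on $\sB_4$, and its minimum on $\overline\sB_2$ is $m$. By (F4), $|\sL G|\le1$. Hence (F1) gives first $G\le Cm$ on $\sB_2$, and then
\begin{equation}\label{Egrad}
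\|\nabla u_t\|_{L^\infty(\sB_{3/2})}+\|\nabla^2u_t\|_{L^p(\sB_{3/2})}\le Cm\qquad(0\le t\le T).
\end{equation}

\emph{Step 4: summing over the visits.} Put
\[
F(t,y)=(\bb'-\bb)(y)\cdot\nabla u_t(y)+(f'-f)(y).
\]
This function is bounded and vanishes for $y\notin\sB_1$. The function $u$ is bounded on $[0,T]\times\Rd$, has a bounded time derivative, and solves $\partial_tu=\sL u+f$. Apply the It\^o--Krylov formula to $u_{T-s}(X_s)$ under the drift $\bb'$. After localization, it gives
\[
u'_T(x)-u_T(x)=\Exp'_x\int_0^TF(T-s,X_s)\,\D s=\Exp'_x\sum_{k\le\mathcal N}\psi(T-\vartheta_k,X_{\vartheta_k}),
\]
where
\[
\psi(t,y)=\Exp'_y\int_0^{t\wedge\tau_4}F(t-s,X_s)\,\D s.
\]

Choose $\eta\in C_c^\infty(\sB_{3/2})$ equal to one on $\sB_1$, and let $w_i=\eta\,\partial_iu_t$. Write $\bb'_i-\bb_i=h_0^i+\dv h^i$ as in \eqref{Erep}. Then
\[
(\bb'_i-\bb_i)\,\partial_iu_t=h_0^iw_i-h^i\cdot\nabla w_i+\dv(h^iw_i).
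\]
Represent $f'-f$ by \eqref{Erep} as well. By \eqref{Egrad}, fact (F3) applies with $\Lambda=Cm\delta$. So $|\psi|\le Cm\delta$, and \eqref{Evisits} gives \eqref{Eone}.

If $f=f'$, then $|F|\le Cm|\bb-\bb'|$. By the Green function bound in (F2),
\[
|\psi(t,y)|\le Cm\int|y-y'|^{1-d}\,|\bb-\bb'|(y')\,\D y'.
\]
For $y\in\partial\sB_2$ this is at most $Cm\|\bb-\bb'\|_{L^1}$. All the points $X_{\vartheta_k}$ lie on $\partial\sB_2$, except that the first may be $x$. Now \eqref{Etwo} follows from \eqref{Evisits} and $m\le2S$.
\end{proof}

\begin{theorem}\label{Tinv}
Let $\sigma$ be bounded and Lipschitz, with $a$ uniformly positive definite. Let $\bb,\bb'$ be Borel drifts bounded by a constant $K$, with $\bb-\bb'\in L^1(\Rd)$. If the diffusion with drift $\bb$ has an invariant probability measure $\mu$, then the diffusion with drift $\bb'$ has one, $\mu'$, and
\[
\sup_{A\ \mathrm{Borel}}|\mu(A)-\mu'(A)|\le C\|\bb-\bb'\|_{L^1(\Rd)}.
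\]
The constant $C$ depends only on $d$, on $K$, and on the bound, the Lipschitz constant and the ellipticity constant of $\sigma$.
\end{theorem}

\begin{proof}
Take $f=\mathbf 1_A$ in \eqref{EL1} and average over $x\in\sB_1$. Since $\int_{\sB_1}|x-y|^{1-d}\D x$ is bounded in $y$,
\begin{equation}\label{Eavg}
\limsup_{T\to\infty}\frac1{T|\sB_1|}\int_{\sB_1}|J_T(x;\bb,\mathbf 1_A)-J_T(x;\bb',\mathbf 1_A)|\,\D x\le C\|\bb-\bb'\|_{L^1}.
\end{equation}
Suppose first that the right side is at most $1/2$. Choose $A$ compact with $\mu(A)>1/2$. Then the second alternative in (F5) is impossible for $\bb'$, so $\mu'$ exists. In general, divide the segment from $\bb$ to $\bb'$ into finitely many steps of this size. Once $\mu'$ is known to exist, the estimate follows from \eqref{Eavg} and (F5).
\end{proof}

\section{Near Optimality of Smooth Policies}\label{Sopt}

\begin{theorem}\label{Tapprox}
Assume \textup{(A1)--(A3)}. Let $v\in\Usm$ and $\epsilon\in(0,1)$.
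\begin{itemize}
\item[(i)] There is a smooth policy $\pi$ such that
\[
|\cJ_T(x,\pi)-\cJ_T(x,v)|\le\epsilon(1+T)\qquad\text{for all }x\in\Rd,\ T\ge0.
\]
\item[(ii)] If \textup{(U)} holds and $\beta>2d$, the policy in \textup{(i)} can be chosen with
\[
|\nabla\pi(x)|\le C\epsilon^{-2}\jp{x}^\beta.
\]
\item[(iii)] If \textup{(U)} and \textup{(C)} hold and $\beta>d$, there is a smooth policy $\pi$ such that, for all $x$ and $T$,
\[
\cJ_T(x,\pi)\le\cJ_T(x,v)+\epsilon(1+T),\qquad|\nabla\pi(x)|\le C\epsilon^{-1}\jp{x}^\beta.
\]
\end{itemize}
Here $C$ depends only on $\beta$, $d$, $\Act$ and the constants in \textup{(U)}.
\end{theorem}

\begin{proof}
By \eqref{Epol}, the policy of Theorem~\ref{Tdense}(i) satisfies
\[
|\cJ_T(x,\pi)-\cJ_T(x,v)|\le(1+T)\sum_zC_z\epsilon_z.
\]
For (i), choose the $\epsilon_z$ so that the sum is at most $\epsilon$. For (ii), the $C_z$ are bounded and $\sum_z\jp{z}^{-\beta/2}<\infty$. So we may take $\epsilon_z=C^{-1}\epsilon\jp{z}^{-\beta/2}$ with $C$ large.

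For (iii), apply Theorem~\ref{Tdense}(ii) with $\epsilon_z=C^{-1}\epsilon\jp{z}^{-\beta}$. Then $\cJ_T(x,\pi)\le\cJ_T(x,\tilde v)$, and \eqref{Epol} compares $\tilde v$ with $v$.
\end{proof}

\begin{theorem}\label{Topt}
Assume \textup{(A1)--(A3)}, and let $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] \emph{Discounted cost.} For every $\alpha\in(0,1]$ there is a smooth policy $\pi$ with $\alpha\cJ^\alpha(x,\pi)\le\alpha V_\alpha(x)+2\epsilon$ for all $x$.
\item[(ii)] \emph{Ergodic cost, with no further hypothesis.} For every $v\in\Usm$ there is a smooth policy $\pi$ with $\sE_x(\pi)\le\sE_x(v)+\epsilon$ for all $x$. Hence
\[
\inf_{\pi\ \mathrm{smooth}}\sE_x(\pi)=\inf_{v\in\Usm}\sE_x(v).
\]
\item[(iii)] \emph{Ergodic cost, among all admissible controls.} Under \textup{(A4)} or \textup{(A5)}, there is a smooth policy $\pi$ with $\sE_x(\pi)\le\sE^*+\epsilon$ for all $x$.
\end{itemize}
Under the hypotheses of Theorem~\ref{Tapprox}\textup{(ii)} or \textup{(iii)}, all these policies can be chosen with the gradient bound stated there. In particular, that bound does not depend on $\alpha$.
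\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{Tapprox} to an $\alpha$-discount optimal stationary policy, which exists by \cite[Theorem~3.5.6]{ABG}. Since
\[
\cJ^\alpha(x,U)=\int_0^\infty\alpha e^{-\alpha T}\cJ_T(x,U)\,\D T,
\]
the discounted cost increases by at most $\epsilon(1+1/\alpha)\le2\epsilon/\alpha$.

For (ii), divide the inequality of Theorem~\ref{Tapprox} by $T$ and let $T\to\infty$.

Under (A4) or (A5), some $v^*\in\Usm$ satisfies $\sE_x(v^*)=\sE^*$ for all $x$ \cite[Theorems~3.6.10, 3.7.11 and~3.7.12]{ABG}. So (iii) follows from (ii).
\end{proof}

\section{Failure of Policies with Slower Growth}\label{Ssharp}

\begin{theorem}\label{Tsharp}
Let $d\ge1$, $0\le\beta<2d$ and $\epsilon\in(0,1)$. There is a problem with $\Act=[-1,1]$, $\sigma=\sqrt2\,I$ and an action-independent running cost that satisfies \textup{(U)} and \textup{(A4)} and has the following property. Its optimal ergodic cost is $\sE^*\le\epsilon$, whereas
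\[
\sE_x(\pi)=1\qquad\text{for all }x
\]
for every locally Lipschitz $\pi\colon\Rd\to\Act$ such that $\jp{x}^{-\beta}|\nabla\pi(x)|$ is essentially bounded. If $\beta<d$, the problem can be chosen to satisfy \textup{(C)} as well.
\end{theorem}

We place the mechanism of \eqref{Eex} along a channel whose length inside $\sB_R$ is almost $R^d$. Along it, a restoring drift of order almost $R^{-d}$ is enough for positive recurrence. A policy with too small a gradient creates a larger outward drift.

\begin{proof}
Let $\kappa=0$ if $\beta<d$, and $\kappa=1$ otherwise. Choose $\gamma\in(0,d)$ with $\beta\le(1+\kappa)\gamma$. Then choose $\theta\in(0,1)$ so small that
\[
\gamma':=\frac{d+\theta}{1+\theta}>\gamma.
\]
Put $M=20d$ and $\rho(x)=N\jp{x}$. The number $N$ will be large, depending only on $d,\gamma,\theta$. Constants $C$ depend only on $d,\gamma,\theta$, and not on $N$. Constants $C'$ may also depend on $N$ and on the policy.

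\emph{Step 1: the channel.} For $j\ge0$ consider the lattice cube
\[
\{2^j,\dots,2^{j+1}-1\}\times\{0,\dots,2^j-1\}^{d-1}.
\]
There is a nearest-neighbor path from $2^je_1$ to $(2^{j+1}-1)e_1$ that visits each of its points once. To obtain it for $j\ge1$, fix a back-and-forth path through $\{0,\dots,2^j-1\}^{d-1}$ that starts at $0$. Run along it in the successive slices, alternately forwards and backwards. The number of slices is even, so the endpoint is as claimed.

Concatenate these paths to get $y_1,y_2,\dots$, and put $y_0=0$ and $y_{-n}=-y_n$. The resulting path is self-avoiding, and $|y_n|$ is comparable to $|n|^{1/d}$. Round all its corners in the same way, within distance $1/4$ of the vertex. We obtain a smooth embedded curve $\Gamma_0$ through $0$, which has only finitely many local shapes.

Let $\Theta(y)=N\jp{y}^\theta y$ and $\Gamma=\Theta(\Gamma_0)$. Put $\lambda(y)=N\jp{y}^\theta$. The map $\Theta$ is a diffeomorphism of $\Rd$. On $\sB_1(y)$, the map $\Theta/\lambda(y)$ is bi-Lipschitz and has bounded derivatives of every order, uniformly in $y$ and $N$. So near $\Theta(y)$, $y\in\Gamma_0$, the curve $\Gamma$ has a tubular neighborhood of radius $C^{-1}\lambda(y)$, and the $j$th derivative of its unit tangent is $O(\lambda(y)^{-j})$. Define
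\[
r(x)=\jp{\dist(x,\Gamma)},\qquad\cT=\{r<4M\log\rho\}.
\]
Since $0\in\Gamma$, we have $r\le\jp{x}$. If $x\in\cT$ has nearest point $\Theta(y)$ on $\Gamma$, then $\dist(x,\Gamma)\le C\log(N\jp{y})$. This is $o(\lambda(y))$ as $N\to\infty$, uniformly in $y$.

For large $N$ the nearest point is therefore unique. Let $s(x)$ be its signed arc length from $0$. On $\cT$ the functions $r$ and $s$ are smooth, the derivatives of $s$ of orders one to three are bounded by $C$, and
\begin{equation}\label{Egeo}
\tfrac12\le|\nabla s|^2\le2,\qquad\nabla r\cdot\nabla s=0,\qquad|\nabla r|^2=1-r^{-2},\qquad|\nabla^2r|\le C/r.
\end{equation}
If $|y|\ge1$, then $|s(x)|$ is comparable to $N|y|^{d+\theta}$, and $|x|$ is comparable to $N|y|^{1+\theta}$. Hence, on $\cT$,
\begin{equation}\label{Elen}
\jp{s}\le C\rho^d,\qquad\jp{x}^{\gamma'}\le C'\jp{s}.
\end{equation}

\emph{Step 2: the drift.} Let $\eta\colon\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
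\[
q=r-\tfrac32M\log\rho,\qquad\xi=\eta(q),\qquad\cI=\{q<-2M\},\qquad\cW=\{-2M\le q\le1\}.
\]
The set $\cI$ is the inside of the channel, and $\cW$ is its wall. The function $q$ is $2M$-Lipschitz, so $\xi=1$ within distance one of $\cI$. Next define
\[
\Psi_1=\rho^Me^{-r},\qquad\Psi=\rho^{-M}+\Psi_1\,\eta(r-3M\log\rho),\qquad\cV=1/\Psi,
\]
and let $\sL_0=\Delta+2\nabla\log\Psi\cdot\nabla$. Both cutoffs are supported in $\cT$. Thus $\xi$ and $\Psi$ are smooth on $\Rd$, and $|\nabla\Psi|+|\nabla^2\Psi|\le C\Psi$. Finally set
\[
\phi(x)=\jp{x}^{-\gamma}\sin\bigl(|x|^{1+\gamma}\bigr),\qquad k(x,\zeta)=\kappa(1-\zeta^2)+|\phi(x)|-\zeta\phi(x)\ge0,
\]
and
\[
b(x,\zeta)=2\nabla\log\Psi+\xi\Bigl(-\sL_0s-\frac{3s}{\jp{s}^2}+\frac{s}{\jp{s}}\,k(x,\zeta)\Bigr)\frac{\nabla s}{|\nabla s|^2}.
\]
The drift $b$ is bounded by $C$ and globally Lipschitz. It is affine in $\zeta$ if $\kappa=0$. The generator $\sL_\zeta=\Delta+b(\cdot,\zeta)\cdot\nabla$ satisfies
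\begin{equation}\label{Es}
\sL_\zeta s=-\frac{3s}{\jp{s}^2}+\frac{s}{\jp{s}}\,k(\cdot,\zeta)\qquad\text{on }\{\xi=1\}.
\end{equation}

We check that $\cV$ confines the process to the channel. A direct computation gives $\sL_0\cV=-\Delta\Psi/\Psi^2$. Also, $|\nabla\log\rho|+|\Delta\log\rho|\le C/\jp{x}\le C/r$. By \eqref{Egeo}, there is a constant $r_1$, independent of $N$, such that for $r\ge r_1$,
\[
\Delta\Psi_1\ge\tfrac12\Psi_1\ \text{ in }\cT,\qquad\Delta\rho^{-M}\ge\rho^{-M}\jp{x}^{-2}.
\]
Where $r\ge3M\log\rho$, the second term of $\Psi$ and its Laplacian are $O(\rho^{-2M})$. So, for large $N$,
\begin{equation}\label{Esub}
\Delta\Psi\ge\frac{\Psi}{4\jp{x}^2}\qquad\text{on }\{r\ge r_1\}.
\end{equation}
On $\cI\cup\cW$ we have $\Psi=\rho^{-M}+\Psi_1\le2\Psi_1$. There $\sL_0\cV\le-\cV/4$ when $r\ge r_1$. There also $|\nabla s\cdot\nabla\cV|\le C\cV/r$, because $\nabla r\cdot\nabla s=0$. After enlarging $r_1$, we get
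\[
\sL_\zeta\cV\le-\cV/8\qquad\text{on }(\cI\cup\cW)\cap\{r\ge r_1\}.
\]
For large $N$ the set $\{r<r_1\}$ lies in $\cI$, and on it $\sL_\zeta\cV\le C\cV\le C\rho^{-M}$. Outside $\cI$ we have $\cV\ge C^{-1}\rho^{M/2}$. Outside $\cI\cup\cW$ we have $\sL_\zeta=\sL_0$, and \eqref{Esub} applies. Altogether, for every $\zeta\in\Act$,
\begin{equation}\label{Econf}
\sL_\zeta\cV\le
\begin{cases}
C\rho^{-M}&\text{on }\cI,\\
-C^{-1}\rho^{M/2}&\text{on }\cW,\\
-C^{-1}\rho^{M/2}\jp{x}^{-2}&\text{elsewhere.}
\end{cases}
\end{equation}

\emph{Step 3: a stable policy, and the running cost.} Let $v^*=\sign\phi$, with $\sign0=1$. Then $k(x,v^*(x))=0$. The function $\cV+\xi s^2$ tends to infinity with $|x|$, by \eqref{Elen} and the lower bound on $\cV$ outside $\cI$. On $\cI$, \eqref{Egeo} and \eqref{Es} give
\[
\sL_{v^*}s^2\le4-6s^2/\jp{s}^2.
\]
On $\cW$ we have $|\sL_{v^*}(\xi s^2)|\le C\rho^{2d}$. By \eqref{Econf}, $\sL_{v^*}(\cV+\xi s^2)\le-1$ outside a compact set. Hence $v^*$ has an invariant probability measure $\mu^*$.

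Choose $R$ with $\mu^*(\sB_R)\ge1-\epsilon$, and let $c(x)=\min\{1,(|x|-R)^+\}$. Then $\sE^*\le\epsilon<1$, and (U) and (A4) hold.

Now let $\pi$ be as in the theorem, and write $k_\pi(x)=k(x,\pi(x))$. By (F5), it remains to show that $\pi$ has no invariant probability measure.

\emph{Step 4: the outward drift created by $\pi$.} We claim that, for large $|x|$,
\begin{equation}\label{Ek}
\int_{\sB_1(x)}k_\pi(y)\,\D y\ge\jp{x}^{-\gamma}/C'.
\end{equation}
Put $h=\jp{x}^{-\gamma}$. On $\sB_1(x)$, the policy $\pi$ is Lipschitz with constant at most $C'h^{-1-\kappa}$. Consider a ray from the origin that meets $\sB_{1/2}(x)$. Inside $\sB_1(x)$ it contains at least $1/(Ch)$ disjoint full periods of the sine in $\phi$, each of length comparable to $h$. Let $P$ be such a period, and let $y_*$ be its interior zero. Then $\phi$ changes sign at $y_*$, and $|\phi(y)|\ge|y-y_*|/C$ for $y\in P$ within distance $h/C$ of $y_*$.

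If $\kappa=0$, take a side of $y_*$ on which $\pi(y_*)\phi\le0$. Within distance $h/C'$ of $y_*$ we have $|\pi-\pi(y_*)|\le\frac12$. So $k_\pi\ge\frac12|\phi|$ on that part of that side.

If $\kappa=1$ and $\pi$ has no zero in $P$, then $k_\pi\ge|\phi|$ on one side of $y_*$. If $\kappa=1$ and $\pi$ has a zero in $P$, then $1-\pi^2\ge\frac34$ on a subinterval of length $h^2/C'$.

In all cases $\int_Pk_\pi\ge h^2/C'$. Summing over the periods and integrating in polar coordinates gives \eqref{Ek}.

\emph{Step 5: there is no invariant probability measure.} Suppose that $\pi$ has an invariant probability measure $\mu$. Apply Dynkin's formula to $\cV\ge0$, use \eqref{Econf}, divide by the time, and let it tend to infinity. By (F5) and monotone convergence,
\begin{equation}\label{Ewall}
\int_\cW\rho^{10d}\,\D\mu\le C\int_\cI\rho^{-M}\,\D\mu.
\end{equation}

For large $n$, let $F$ be the even $C^1$ function that equals $\jp{t}^{10}$ for $|t|\le n$ and is affine for $t\ge n$. Its slope there is $\Lambda=F'(n)\ge1$. For $j\ge1$, let $F_j$ be the even $C^1$ function that equals $F$ on $[-n,n]$ and satisfies
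\[
F_j'(t)=\Lambda\bigl(1-(t-n)/j\bigr)^+\qquad(t\ge n).
\]
Then $\xi F_j(s)\in W^{2,\infty}(\Rd)$, so $\int\sL_\pi(\xi F_j(s))\,\D\mu=0$. By \eqref{Es}, almost everywhere,
\[
\sL_\pi\bigl(\xi F_j(s)\bigr)=\mathbf 1_\cI\Bigl(F_j''(s)|\nabla s|^2-\frac{3sF_j'(s)}{\jp{s}^2}\Bigr)+\mathbf 1_{\{\xi=1\}}\frac{sF_j'(s)}{\jp{s}}\,k_\pi+\mathcal R_j.
\]
Here $|\mathcal R_j|\le C\jp{s}^{10}\mathbf 1_\cW\le C\rho^{10d}\mathbf 1_\cW$, by \eqref{Elen}, with $C$ independent of $j$ and $n$. By \eqref{Ewall},
\[
\int|\mathcal R_j|\,\D\mu\le CN^{-M}\int_\cI\jp{x}^{-M}\D\mu.
\]
Our last requirement on $N$ is that $CN^{-M}\le1$ here. It does not involve $\pi$. Letting $j\to\infty$, bounded convergence gives
\begin{equation}\label{Eflux}
\int_\cI\Bigl(F''(s)|\nabla s|^2-\frac{3sF'(s)}{\jp{s}^2}\Bigr)\D\mu+\int_{\{\xi=1\}}\frac{sF'(s)}{\jp{s}}\,k_\pi\,\D\mu\le\int_\cI\jp{x}^{-M}\D\mu.
\end{equation}

Let $D=\cI\cap\{|s|>n\}$, and let $D'$ be the set of points within distance one of $D$. On $\cI\setminus D$, the first integrand in \eqref{Eflux} is almost everywhere at least
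\[
5\jp{s}^8+40s^2\jp{s}^6-30s^2\jp{s}^6\ge5,
\]
which dominates the integrand on the right. On $D$ it is at least $-3\Lambda/|s|$. The second integrand is nonnegative. On $D'$ we have $\xi=1$ and $|s|\ge n-2$, so there it is at least $\Lambda k_\pi/2$ when $n$ is large. Therefore, using \eqref{Elen},
\begin{equation}\label{Eup}
\int_{D'}k_\pi\,\D\mu\le\int_D\Bigl(\frac6{|s|}+2\jp{x}^{-M}\Bigr)\D\mu\le C'\int_D\jp{x}^{-\gamma'}\D\mu.
\end{equation}

On the other hand, $\mu$ has a positive continuous density $w$ that solves $\dv(\nabla w-b_\pi w)=0$. Since $b_\pi$ is bounded, Harnack's inequality gives $w(x)\le Cw(y)$ for $|x-y|\le1$ \cite[Chapters~1 and~3]{BKRS}. By \eqref{Elen}, $\inf_D|x|\to\infty$ as $n\to\infty$. So for large $n$ we may use \eqref{Ek} on $D$, and
\[
\int_D\jp{x}^{-\gamma}\D\mu\le C'\int_D\int_{\sB_1(x)}k_\pi(y)w(y)\,\D y\,\D x\le C'\int_{D'}k_\pi\,\D\mu.
\]
The constants do not depend on $n$, and $\mu(D)>0$. Since $\gamma'>\gamma$, this contradicts \eqref{Eup} for large $n$.
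\end{proof}

The example also shows that Theorem~\ref{Tcont} is sharp on the polynomial scale. Under (U), the constants $C_z$ in \eqref{Epol} cannot in general be replaced by $C\jp{z}^{-\nu}$ with $\nu>0$. Otherwise the proof of Theorem~\ref{Tapprox}(ii) would work for some $\beta<2d$.

\section*{Conclusion}
For nondegenerate diffusions with controlled drift and bounded cost, smoothness costs nothing relative to measurable stationary policies, over any horizon and without any stability assumption. A global Lipschitz bound can cost almost the whole range of the ergodic cost. For bounded Lipschitz data and uniformly elliptic noise, the dividing exponent for the growth of the gradient is $2d$, and it is $d$ for control-affine problems with convex costs. The endpoint exponents and the case of a controlled diffusion matrix are not treated here. Nor do we compare stationary with nonstationary controls for the ergodic cost when neither (A4) nor (A5) holds.

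\begin{thebibliography}{99}

\bibitem{PY} S.~Pradhan and S.~Y\"uksel, \emph{Near optimality of Lipschitz and smooth policies in controlled diffusions}, arXiv:2405.16223.

\bibitem{Bor89} V.~S. Borkar, \emph{A topology for Markov controls}, Appl. Math. Optim. \textbf{20} (1989), 55--62.

\bibitem{PY24} S.~Pradhan and S.~Y\"uksel, \emph{Continuity of cost in Borkar control topology and implications on discrete space and time approximations for controlled diffusions under several criteria}, Electron. J. Probab. \textbf{29} (2024), 1--32.

\bibitem{PR} S.~Pradhan and D.~Rathia, \emph{On the approximation of optimal control in regime-switching diffusions}, arXiv:2607.07896.

\bibitem{PY25} S.~Pradhan and S.~Y\"uksel, \emph{Discrete-time approximations of controlled diffusions with infinite horizon discounted and average cost}, arXiv:2502.05596.

\bibitem{BCSW} O.~Bokanowski, J.-F. Chassagneux, M.~Scaratti and X.~Warin, \emph{Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis}, arXiv:2607.10254.

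\bibitem{BBP} J.~Berry, R.~Bonalli and L.~Pfeiffer, \emph{Lipschitz continuous near-optimal Markov policies in risk-averse stochastic control}, arXiv:2612.14620.

\bibitem{PYrob} S.~Pradhan and S.~Y\"uksel, \emph{Robustness of stochastic optimal control to approximate diffusion models under several cost evaluation criteria}, arXiv:2205.05894.

\bibitem{BRS} V.~I. Bogachev, M.~R\"ockner and S.~V. Shaposhnikov, \emph{The Poisson equation and estimates for distances between stationary distributions of diffusions}, J. Math. Sci. \textbf{232} (2018), 254--282.

\bibitem{Anc} A.~Ancona, \emph{First eigenvalues and comparison of Green's functions for elliptic operators on manifolds or domains}, J. Anal. Math. \textbf{72} (1997), 45--92.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random perturbations of dynamical systems}, 3rd ed., Springer, 2012.

\bibitem{OC} C.~A. O'Cinneide, \emph{Entrywise perturbation theory and error analysis for Markov chains}, Numer. Math. \textbf{65} (1993), 109--120.

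\bibitem{Sol} E.~Solan, \emph{Continuity of the value of competitive Markov decision processes}, J. Theoret. Probab. \textbf{16} (2003), 831--845.

\bibitem{Kh} R.~Khasminskii, \emph{Stochastic stability of differential equations}, 2nd ed., Springer, 2012.

\bibitem{ABG} A.~Arapostathis, V.~S. Borkar and M.~K. Ghosh, \emph{Ergodic control of diffusion processes}, Cambridge University Press, 2012.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic partial differential equations of second order}, 2nd ed., Springer, 1983.

\bibitem{Ar} D.~G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa (3) \textbf{22} (1968), 607--694.

\bibitem{AS} D.~G. Aronson and J.~Serrin, \emph{Local behavior of solutions of quasilinear parabolic equations}, Arch. Rational Mech. Anal. \textbf{25} (1967), 81--122.

\bibitem{BKRS} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner and S.~V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov equations}, American Mathematical Society, 2015.

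\end{thebibliography}
\end{document}
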